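\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{Three Sources of Immunity:\\ When Optimal Domain Adaptation Needs No Target Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimality criterion for classification is immune to a class of distribution shifts if those shifts never change its optimal classifiers. Three examples are known. Risks are immune to shifts that fix their decision boundary, the balanced error and determinant criteria are immune to linear shifts, and the controlled discovery rate (CDR) criterion is immune to covariate shift with monotone posterior drift. We prove that there is no fourth source of immunity. For any number of classes, and any class of shifts generated by analytic flows acting pointwise on the joint density, a nontrivial immune criterion exists if and only if the shifts have a fixed linear boundary, a fixed ranking, or a linear factor. The criterion may be any ordering of confusion matrices. For continuous performance measures with deterministic optima, the same three conditions determine when any algorithm can adapt to posterior drift without target labels. With three or more classes, covariate shift together with a single unknown parameter in the posterior odds already excludes every nontrivial criterion. With two classes, immunity to one nowhere affine drift without fixed points characterizes CDR among criteria with threshold optima.
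\end{abstract}

\section{Introduction}

A learner who has labels only from a source domain can sometimes classify optimally on a different target domain. Whether this is possible depends on how the domains differ and, as Scott (2019) emphasized, on what is meant by optimal. Suppose there are two classes and the source posterior is an unknown increasing function of the target posterior. Then the classifier with the smallest target error cannot be identified. Scott showed that one can nevertheless find the most powerful classifier that labels a fraction $\alpha$ of the target population as positive. His \emph{controlled discovery rate} (CDR) criterion is \emph{immune} to the change of domain.

This suggests a general strategy: given a class of shifts, look for a criterion that is immune to it. The strategy has succeeded in two other settings. The probability of error is immune to symmetric label noise, and the balanced error and its determinant generalization are immune to label-dependent noise. It has not been known how far the strategy can go. Are there other shifts that some ingenious criterion would overcome? Does CDR have a multiclass analogue? Is CDR one of many solutions in the binary case? We answer all three questions in the negative, under the conditions set out below.

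\subsection{Notation}

Let $\sX=\R^d$ and let there be $K\ge2$ labels. Write $\sC=(0,\infty)^K$, and let $\one(z)=z_1+\dots+z_K$. A joint distribution $Q$ of $(X,Y)$ is described by the vector $z_Q(x)$ of its densities at $(x,1),\dots,(x,K)$ with respect to a measure on $\sX$. Its marginal is $Q_X$ and its posterior is $\eta_Q=z_Q/\one(z_Q)$. Let $\sP$ be the set of distributions whose posterior probabilities are bounded away from zero, with a bound that may depend on the distribution.

A \emph{classifier} $g$ assigns to each $x$ a probability vector on $J$ outputs. Any finite $J$ is allowed, so abstention and set-valued prediction are included. A classifier is \emph{blind} if it does not depend on $x$. The \emph{confusion matrix} of $g$ is the joint law of output and label. Its rows are
\[
c_j=\ev_{Q_X}[g_j(X)\,\eta_Q(X)]\in\R^K,\qquad j=1,\dots,J.
\]

\subsection{Objective}

A \emph{criterion} is a complete and transitive relation $\succeq$ on $J\times K$ confusion matrices such that, for every $Q\in\sP$, the set $\OPT(Q)$ of classifiers with a best achievable matrix is nonempty. We write $\sim$ for indifference. No continuity, convexity or monotonicity is assumed. Constraints are expressed by ranking infeasible matrices last. Risks, the F-measure, Neyman-Pearson criteria and lexicographic criteria are all examples.

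A criterion is \emph{trivial} if $\OPT(Q)$ contains a blind classifier for every $Q\in\sP$. Such a criterion never gives a reason to look at the features. Our objective is to determine which classes of shifts admit a nontrivial immune criterion.

\subsection{Classes of Shifts}

We consider shifts that act on the density vector in the same way at every $x$, and that can be applied gradually. A \emph{field} is a real-analytic map $\xi:\sC\to\R^K$, with $\xi(sz)=s\xi(z)$ for $s>0$, such that the flow $\Phi^\xi_t:\sC\to\sC$ of $\dot z=\xi(z)$ exists for all $t\ge0$. One can think of $\xi$ as a mechanism and of $t$ as its unknown strength. Any set $\Xi$ of fields generates a \emph{shift class}
\[
\sG=\{\Phi^{\xi_1}_{t_1}\circ\dots\circ\Phi^{\xi_p}_{t_p}:\ p\ge0,\ \xi_i\in\Xi,\ t_i\ge0\}.
\]
The set $\Xi$ may be infinite-dimensional. For $\Phi\in\sG$, let $\Phi Q$ be the distribution with density vector proportional to $\Phi(z_Q(x))$. A criterion is \emph{immune} to $\sG$ if
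\[
\OPT(\Phi Q)=\OPT(Q)\qquad\text{for all }Q\in\sP,\ \Phi\in\sG.
\]

Call $\Phi$ a \emph{posterior drift} if $\one\circ\Phi=\one$. It keeps $Q_X$ and replaces $\eta_Q$ by $\Phi(\eta_Q)$. For posterior drifts our definition is Scott's semi-supervised immunity: the source posterior $\eta_P=\Phi(\eta_Q)$, paired with the target marginal, yields the target's optimal classifiers. The source marginal plays no role, so covariate shift is allowed. Some examples of shifts follow.
\begin{description}
\item[Label noise.] The field $\xi_{kl}(z)=z_k(e_l-e_k)$ changes label $k$ to $l$ with probability $1-e^{-t}$.
\item[Target shift.] For $\gamma\in\R^K$, each $z_k$ is multiplied by $e^{t\gamma_k}$. This also changes the marginal.
\item[Odds drift.] The posterior becomes proportional to $(e^{t\gamma_k}\eta_k)_k$ and the marginal is kept. This is what remains of target shift when covariate shift is also allowed.
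\item[Temperature drift.] The posterior becomes proportional to $(\eta_k^{\exp(\pm t)})_k$ and the marginal is kept.
\end{description}

\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for a shift class to admit a nontrivial immune criterion. Sufficiency rests on the three known constructions. The contribution is necessity, which is proved against all criteria at once. Corollary~\ref{cor:multi} deduces that immunity to covariate shift with posterior drift is special to two classes. Theorem~\ref{thm:learn} shows that the same condition governs arbitrary learning algorithms, and not only those that ignore the shift. Theorem~\ref{thm:cdr} is a converse to Scott's theorem: a single drift is enough to force the CDR criterion. To our knowledge, earlier converses either fix the criterion or treat only linear noise.

\subsection{Outline}

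Section~\ref{sec:three} states the characterization, and Section~\ref{sec:related} compares it with earlier work. Section~\ref{sec:learn} treats learning from samples, and Section~\ref{sec:cdr} the uniqueness of CDR. All proofs are in the appendix.

\section{Three Sources of Immunity}
\label{sec:three}

Consider the following conditions on a shift class $\sG$. Throughout, $\ell$ and $m$ denote linear forms on $\R^K$.
\begin{description}
\item[(FB)] \emph{Fixed boundary.} There is an $\ell$ taking both signs on $\sC$ such that $\ell(\Phi(z))$ and $\ell(z)$ have the same sign for all $z\in\sC$ and $\Phi\in\sG$.
\item[(FR)] \emph{Fixed ranking.} There are linearly independent $\ell,m$, with $m>0$ on $\sC$, such that for every $\Phi\in\sG$, $m\circ\Phi$ is a constant multiple of $m$ and $(\ell/m)\circ\Phi$ is a strictly increasing function of $\ell/m$.
\item[(LF)] \emph{Linear factor.} There is a linear surjection $A:\R^K\to\R^p$, $p\ge2$, such that every $\Phi\in\sG$ satisfies $A\Phi(z)=T_\Phi Az$ for some invertible matrix $T_\Phi$.
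\end{description}
Each condition comes with a criterion. With $J=2$, $J=2$ and $J=p$ outputs respectively, and $0<\alpha<1$, they are
\begin{align}
&\max_g\ \ell(c_1), \label{eq:risk}\\
&\max_g\ \ell(c_1)\quad\text{s.t.}\quad m(c_1)=\alpha\,m(c_1+c_2), \label{eq:gnp}\\
&\max_g\ |\det(Ac_1,\dots,Ac_p)|. \label{eq:det}
\end{align}
The first is a cost-sensitive risk. The second is a generalized Neyman-Pearson criterion of the kind introduced by Scott (2019). When $K=2$ and $m=\one$ it is CDR, and every class of binary posterior drifts satisfies \textbf{(FR)} with this $m$. The third is the determinant criterion of Xu et al.\ (2019), applied to a factor of the label.

\begin{thm}
\label{thm:main}
A shift class $\sG$ admits a nontrivial immune criterion if and only if it satisfies \textbf{(FB)}, \textbf{(FR)} or \textbf{(LF)}. In that case \eqref{eq:risk}, \eqref{eq:gnp} or \eqref{eq:det}, respectively, is nontrivial and immune.
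\end{thm}

The proof combines two operations that keep an optimal classifier optimal. One is a shift. The other is discarding information that the classifier does not use, which averages density vectors within a decision region. If there is no linear factor, these operations do not commute. Shifting, averaging and shifting back then moves the confusion matrix through a relatively open set, and every matrix in that set is optimal for many different distributions. Each such distribution reveals a cone of directions in which the criterion does not improve. If all these cones lie in one half-space, the shifts must preserve a boundary or a ranking. Otherwise transitivity makes the criterion locally indifferent, and this indifference propagates to a blind classifier.

The conditions are easy to test on the fields, and they fail for some very small classes.

\begin{cor}
\label{cor:multi}
Let $K\ge3$. All three conditions fail, and so every immune criterion is trivial, if either
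\begin{enumerate}
\item[(a)] $\Xi$ contains the odds drift for one vector $\gamma$ with distinct entries, or
\item[(b)] $\Xi$ contains all label noise fields and $\sG$ contains a nonlinear map.
\end{enumerate}
\end{cor}

Any multiclass version of covariate shift with posterior drift that covers target shift, as the binary version does, contains the class in (a). Hence it has no analogue of CDR. Note that odds drift maps linear decision boundaries to linear ones, so the obstruction cannot be seen from the shape of optimal classifiers alone. Part (b) says that for $K\ge3$, immunity to label-dependent noise cannot be combined with immunity to any nonlinear mechanism.

\section{Related Work}
\label{sec:related}

\textbf{Immunity}: The immunity of the error probability to symmetric noise goes back to Angluin and Laird (1988), and was extended to feature-dependent symmetric noise by Ghosh et al.\ (2015) and Menon et al.\ (2018). Menon et al.\ (2015) proved that the balanced error is immune to label-dependent noise, and Xu et al.\ (2019) obtained the multiclass counterpart from the multiplicativity of the determinant. Blanchard et al.\ (2010) used the immunity of the Neyman-Pearson criterion to one-sided noise. Scott (2019) formalized immunity for general domain adaptation and proved it for CDR. The sufficiency half of Theorem~\ref{thm:main} restates these arguments.

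\textbf{Converse Results}: Menon et al.\ (2015) single out the balanced error under label-dependent noise, within a family of binary measures that excludes CDR. Zhu et al.\ (2024) show that multiclass accuracy is immune for all distributions only under symmetric noise. Ben-David et al.\ (2010) and Ben-David and Urner (2012) prove impossibility results for the 0-1 loss, and Han et al.\ (2026) do so for classwise coverage. None of these excludes the possibility that a different criterion would succeed under a nonlinear shift.

\textbf{General Performance Measures}: Consistent learning for functions of the confusion matrix is developed by Koyejo et al.\ (2014) and Narasimhan et al.\ (2014, 2015). Zhang and Agarwal (2024) handle label noise when the noise matrix is known or can be estimated. Wang and Qiao (2025) study multiclass posterior drift for conformal prediction.

\textbf{Ideas from Decision Theory}: We use the elementary direction of the comparison of experiments of Blackwell (1953), and revealed preference in the sense of Samuelson (1938). Chambers (2009) characterizes quantiles by monotonicity and equivariance under all increasing transformations. Theorem~\ref{thm:cdr} has a similar conclusion, but assumes invariance under only one transformation.

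\section{Domain Adaptation without Target Labels}
\label{sec:learn}

Immunity requires equality of optimal sets. A learner needs only one classifier that is good for all targets compatible with its data, and it may use any method to find one. We now show that this freedom creates no new possibilities.

Let $\sG$ be a shift class consisting of posterior drifts. The learner observes a labeled i.i.d.\ sample from $P$ and an unlabeled i.i.d.\ sample from $Q_X$, where
\begin{description}
\item[(DA)] $Q\in\sP$, $Q_X\ll P_X$, and $\eta_P=\Phi(\eta_Q)$ for some unknown $\Phi\in\sG$.
\end{description}
A \emph{performance measure} is a continuous real function $\Psi$ of the confusion matrix, to be maximized. It is \emph{learnable} if there is a learner such that, for every $(P,Q)$ satisfying \textbf{(DA)}, the target value of $\Psi$ converges in probability to its maximum as both sample sizes grow. It is \emph{decisive} if all optimal classifiers are almost everywhere deterministic whenever $Q\in\sP$ and $\eta_Q(X)$ has a density on the simplex.

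\begin{thm}
\label{thm:learn}
Let $\sG$ be a shift class of posterior drifts. A nontrivial, decisive and learnable performance measure exists if and only if $\sG$ satisfies \textbf{(FB)}, \textbf{(FR)} or \textbf{(LF)}. Necessity holds even if the learner is promised that $P_X=Q_X$.
\end{thm}

Thus with three classes and the single unknown parameter $t$ of Corollary~\ref{cor:multi}(a), no amount of source data and unlabeled target data suffices to optimize any nontrivial decisive measure.

\section{Uniqueness of the CDR Criterion}
\label{sec:cdr}

Theorem~\ref{thm:main} classifies shift classes. In the binary case we can also identify the criteria, and we need neither flows nor analyticity. Let labels and outputs be $0$ and $1$, and let $\eta_Q(x)$ now denote the probability of label $1$. Call $Q$ \emph{regular} if the quantile function $q:[0,1]\to[0,1]$ of $\eta_Q(X)$ is continuous and strictly increasing. We do not require $Q\in\sP$. Consider a complete and transitive relation on confusion matrices with the following property.
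\begin{description}
\item[(T)] For every regular $Q$ an optimal classifier exists, and every optimal classifier is almost everywhere the indicator of $\{\eta_Q>t\}$ for some $t$.
\end{description}
Optimality of threshold rules is the usual structure in binary classification (Koyejo et al., 2014; Narasimhan et al., 2014; Scott, 2019).

\begin{thm}
\label{thm:cdr}
Let $\phi$ be an increasing homeomorphism of $[0,1]$ that has no fixed point in $(0,1)$ and is affine on no interval. Assume \textbf{(T)}, and assume that replacing $\eta_Q$ by $\phi(\eta_Q)$ never changes the optimal classifiers of a regular $Q$. Then one of the following holds.
\begin{enumerate}
\item[(i)] For every regular $Q$, only constant classifiers are optimal.
\item[(ii)] There is an $\alpha\in(0,1)$ such that, for every regular $Q$, the unique optimal classifier is the CDR classifier: the threshold rule with $Q_X(g=1)=\alpha$.
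\end{enumerate}
\end{thm}

For example, suppose a criterion satisfying \textbf{(T)} is unaffected by $\eta\mapsto\eta^2$, or by doubling the odds. Then, apart from case (i), it is CDR on regular distributions, and so it is unaffected by every monotone drift. Some such restrictions on $\phi$ are unavoidable. A risk is immune to drifts that fix its threshold, and the balanced error is immune to affine drifts.

\section{Conclusions}

Changing the optimality criterion can make domain adaptation possible, and the results above mark the limits of this idea. For the shift classes studied here, a boundary, a ranking or a linear factor must survive the shift. When none does, the learner needs further information, such as target labels or restrictions on the target distribution. CDR is the only way to accommodate general binary posterior drift with threshold rules, and it has no multiclass counterpart. We have not classified multiclass shifts that cannot be applied gradually, or that are not analytic, although our negative results apply to any class containing one of those treated here.

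\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\small
\item D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 1988.
\item S.~Ben-David, T.~Lu, T.~Luu and D.~P\'al. Impossibility theorems for domain adaptation. \emph{AISTATS}, 2010.
\item S.~Ben-David and R.~Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. \emph{ALT}, 2012.
\item D.~Blackwell. Equivalent comparisons of experiments. \emph{Ann.\ Math.\ Statist.}, 1953.
\item G.~Blanchard, G.~Lee and C.~Scott. Semi-supervised novelty detection. \emph{JMLR}, 2010.
\item C.~Chambers. An axiomatization of quantiles on the domain of distribution functions. \emph{Mathematical Finance}, 2009.
\item A.~Ghosh, N.~Manwani and P.~S.~Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 2015.
\item W.~Han, L.~Qu, T.~Zhou, Z.~Li and L.~Liang. The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088, 2026.
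\item O.~Koyejo, N.~Natarajan, P.~Ravikumar and I.~Dhillon. Consistent binary classification with generalized performance metrics. \emph{NIPS}, 2014.
\item A.~Menon, B.~van Rooyen, C.~S.~Ong and R.~Williamson. Learning from corrupted binary labels via class-probability estimation. \emph{ICML}, 2015.
\item A.~Menon, B.~van Rooyen and N.~Natarajan. Learning from binary labels with instance-dependent noise. \emph{Machine Learning}, 2018.
\item H.~Narasimhan, R.~Vaish and S.~Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. \emph{NIPS}, 2014.
\item H.~Narasimhan, H.~Ramaswamy, A.~Saha and S.~Agarwal. Consistent multiclass algorithms for complex performance measures. \emph{ICML}, 2015.
\item P.~Samuelson. A note on the pure theory of consumer's behaviour. \emph{Economica}, 1938.
\item C.~Scott. A generalized Neyman-Pearson criterion for optimal domain adaptation. \emph{ALT}, 2019. arXiv:1810.01545.
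\item C.~Stone. Consistent nonparametric regression. \emph{Ann.\ Statist.}, 1977.
\item B.~Wang and X.~Qiao. Conformal prediction under generalized covariate shift with posterior drift. arXiv:2502.17744, 2025.
\item Y.~Xu, P.~Cao, Y.~Kong and Y.~Wang. $L_{\mathrm{DMI}}$: A novel information-theoretic loss function for training deep nets robust to label noise. \emph{NeurIPS}, 2019.
\item M.~Zhang and S.~Agarwal. Multiclass learning from noisy labels for non-decomposable performance measures. \emph{AISTATS}, 2024.
\item Y.~Zhu, J.~Zhang, A.~Gangrade and C.~Scott. Label noise: Ignorance is bliss. \emph{NeurIPS}, 2024.
\end{list}

\appendix

\section{Proofs}

\subsection{Preliminaries}
\label{app:prelim}

\textbf{Allocations}: A \emph{measure} will mean a finite measure with compact support in $\sC$. It is \emph{smooth} if it has a Lebesgue density. Write $b(\mu)=\int z\,d\mu$, and write $\Phi\mu$ for the image of $\mu$ under $\Phi$. An \emph{allocation} of $\mu$ is a tuple $(\mu_1,\dots,\mu_J)$ of measures with sum $\mu$. Its \emph{matrix} has rows $b(\mu_j)$. We compare such matrices by normalizing their total to one, and call an allocation optimal if its matrix is best among allocations of the same measure.

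Identify $\sX$ with $\sC$ by a Borel isomorphism. Then $\mu$ defines a distribution in $\sP$, with density vector proportional to $x$ with respect to $\mu$. Classifiers correspond to allocations through $\mu_j=g_j\mu$. Shifts are injective, so under an immune criterion $(\mu_j)$ is optimal if and only if $(\Phi\mu_j)$ is.

\textbf{Garbling}: Call $\rho$ a \emph{garbling} of $\beta$ if they have equal mass and, after normalization, there is a coupling $Z\sim\beta$, $S\sim\rho$ with $\ev[Z\mid S]=S$. A classifier $h$ on $\rho$ then \emph{induces} the classifier $z\mapsto\ev[h(S)\mid Z=z]$ on $\beta$, which has the same matrix. Hence replacing a portion of a measure by a garbling can only shrink the set of achievable matrices.

\begin{lemma}
\label{lem:garble}
Let $\beta$ have mean $a$ and nonsingular covariance $\Sigma$, and let $O$ be a sufficiently small ball centered at $a$. Let $R$ be the set of smooth measures on $O$ with the same mass and mean as $\beta$.
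\begin{enumerate}
\item[(a)] Every $\rho\in R$ is a garbling of $\beta$, through a coupling with strictly positive density with respect to $\beta\times\rho$.
\item[(b)] If $f$ is continuous on $\overline O$ and $\int f\,d\rho$ is constant over $R$, then $f$ is affine on $O$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the mass to be one. For (a), use the density $1+(s-a)^\top\Sigma^{-1}(z-a)$. It is positive on $\supp\beta\times O$ if $O$ is small, has the right marginals, and gives $\ev[Z\mid S=s]=a+(s-a)$. For (b), let $f^\perp$ be $f$ minus its $L^2(O)$ projection on the affine functions. Multiplying the uniform density on $O$ by $1+\tau f^\perp$, for small $\tau$, stays in $R$ and changes the integral by a positive multiple of $\tau\|f^\perp\|^2$. So $f^\perp=0$.
\end{proof}

\textbf{The linear part of $\sG$}: Let $V$ be the space of linear forms $\ell$ such that $\ell\circ\Phi$ is linear for all $\Phi\in\sG$. The map $\ell\mapsto\ell\circ\Phi$ sends $V$ into itself, and it is injective because $\Phi(\sC)$ is open. Taking a basis of $V$ for the rows of $A$, we see that \textbf{(LF)} holds if $\dim V\ge2$. The converse is immediate.

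In the next two subsections we assume that \textbf{(FB)}, \textbf{(FR)} and \textbf{(LF)} all fail. Then $V=\spn(m)$, where possibly $m=0$. If $m\neq0$, each field has a constant $\kappa$ with $m\circ\Phi^\xi_t=e^{\kappa t}m$. Since \textbf{(FB)} fails, $m$ has one sign on $\sC$, and we take $m>0$. Replacing $\xi(z)$ by $\xi(z)-\kappa z$ multiplies each shift by a constant, which affects neither its action on distributions nor the three conditions. So we may assume
\[
m\circ\Phi=m\qquad\text{for all }\Phi\in\sG.
\]
Let $W=\{z\in\R^K:m(z)=0\}$.

\subsection{Moving the Confusion Matrix}
\label{app:move}

Fix a bounded open convex set $\Omega$ with closure in $\sC$. Choose $\eps_0>0$ so that the closed $4\eps_0$-neighborhood $B$ of $\Omega$ lies in $\sC$. For $\eps\le\eps_0$, let $\sU_\eps$ be the set of inverses $\Lambda=\Phi^{-1}$, $\Phi\in\sG$, such that $B\subset\Phi(\sC)$ and both $\Phi$ and $\Lambda$ move each point of $B$ by less than $\eps$. For any fixed sequence of fields, the inverse of $\Phi^{\xi_1}_{t_1}\circ\dots\circ\Phi^{\xi_p}_{t_p}$ lies in $\sU_\eps$ when the $t_i$ are small enough.

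Fix $\eps\le\eps_0$ and $\delta\in(0,1)$. Flows of analytic fields are jointly analytic in time and space. Therefore, if $\ell\circ\Phi$ is linear whenever $\Phi^{-1}\in\sU_\eps$, analytic continuation in $(t_1,\dots,t_p)$ gives $\ell\in V$. By finite dimensionality there are $\Phi_1,\dots,\Phi_r$, with inverses $\Lambda_i\in\sU_\eps$, such that
\begin{equation}
\label{eq:test}
\ell\circ\Phi_i\text{ is linear for all }i\le r\quad\Longrightarrow\quad\ell\in V.
\end{equation}

Let $\beta$ be a nonzero smooth measure on $\Omega$. Let $R_i$ be the set given by Lemma~\ref{lem:garble} for $\Lambda_i\beta$, using a ball of radius less than $\eps$. Define the convex set of smooth measures
\[
\sN(\beta)=\Big\{(1-\delta)\beta+\frac{\delta}{r}\sum_{i=1}^r\Phi_i\rho_i:\ \rho_i\in R_i\Big\}.
\]
We choose the balls so that $\sN(\theta\beta)=\theta\sN(\beta)$ for $\theta>0$. Each $\Phi_i\rho_i$ is supported within $3\eps$ of the mean of $\beta$, and hence in $B$. Every member of $\sN(\beta)$ is obtained from $\beta$ by $r$ \emph{moves}. Move $i$ applies $\Lambda_i$, replaces the portion $(\delta/r)\Lambda_i\beta$ by its garbling $(\delta/r)\rho_i$, and applies $\Phi_i$.

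\begin{lemma}
\label{lem:free}
There are an open ball $U(\beta)$ of the affine space $b(\beta)+W$ and an $\eps'\in(0,\eps]$ with the following property. For all $w\in U(\beta)$ and $\Lambda\in\sU_{\eps'}$, some $\nu\in\sN(\beta)$ has $b(\Lambda\nu)=w$.
\end{lemma}
\begin{proof}
Shifts and garblings preserve $m(b(\cdot))$, so all the vectors $b(\Lambda\nu)$ lie in $b(\beta)+W$. Suppose $\ell(b(\nu))$ is constant over $\sN(\beta)$. By Lemma~\ref{lem:garble}(b), each $\ell\circ\Phi_i$ is affine on a ball. By analyticity and homogeneity it is linear on $\sC$, and \eqref{eq:test} gives $\ell\in V$. Hence the convex set $b(\sN(\beta))$ has affine hull $b(\beta)+W$, and it contains a full-dimensional simplex with vertices $b(\nu^{(k)})$, $\nu^{(k)}\in\sN(\beta)$.

Choose a ball $U(\beta)$ with closure in the interior of this simplex. If $\eps'$ is small and $\Lambda\in\sU_{\eps'}$, the points $b(\Lambda\nu^{(k)})$ are close to the vertices, so their convex hull still contains $U(\beta)$. Take the corresponding mixture of the $\nu^{(k)}$.
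\end{proof}

\subsection{Local Indifference}
\label{app:indiff}

Call $\mu$ \emph{full} if it has a density that is positive on $\Omega$ and zero elsewhere. Consider an allocation of a full $\mu$. Number its nonzero parts $\mu_1,\dots,\mu_n$, and omit the zero rows from all matrices. Let $u=(u_1,\dots,u_n)$, where $u_j$ is the center of $U(\mu_j)$, and let
\[
E=\Big\{v\in W^n:\ \sum_j v_j=0\Big\}.
\]
Let $\theta_j=m(b(\mu_j))/m(b(\mu))$ if $m\ne0$, and $\theta_j=1/n$ otherwise. For later use, note that
\begin{equation}
\label{eq:Delta}
\Delta_j=\theta_j\sum_k u_k-u_j
\end{equation}
defines an element $\Delta$ of $E$.

\begin{lemma}
\label{lem:indiff}
Let $\succeq$ be complete and transitive. Suppose that $(\Lambda\nu_1,\dots,\Lambda\nu_n)$ is optimal for all $\nu_j\in\sN(\mu_j)$ and all $\Lambda\in\sU_\eps$. Then $u+v\sim u$ for all sufficiently small $v\in E$.
\end{lemma}
\begin{proof}
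Let $U=\prod_jU(\mu_j)$, and let $\eps'$ be valid in Lemma~\ref{lem:free} for every $\mu_j$. For $\Lambda\in\sU_{\eps'}$, let $T_\Lambda$ be the set of those elements of $E$ that have the form
\[
(1-\delta)\big(b(\Lambda\mu'_j)-b(\Lambda\mu_j)\big)_{j\le n},
\]
where $(\mu'_1,\dots,\mu'_n)$ is an allocation of $\mu$. This set is convex and contains $0$. Each $w\in U$ is the matrix of an optimal allocation whose $j$th part dominates $(1-\delta)\Lambda\mu_j$. Reallocating these portions shows that
\begin{equation}
\label{eq:reveal}
w\succeq w+v\qquad\text{for all }w\in U,\ v\in T_\Lambda,\ \Lambda\in\sU_{\eps'}.
\end{equation}

Suppose the sets $T_\Lambda$ together generate $E$ as a convex cone. Then finitely many of their elements have a convex hull that is a neighborhood of $0$ in $E$. Every small $v\in E$ is therefore a sum of small elements of these sets. Repeated use of \eqref{eq:reveal} gives $u\succeq u+v$, and the same argument for $-v$ gives $u+v\succeq u$. This is the conclusion of the lemma.

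Otherwise there are linear forms $L_1,\dots,L_n$ such that $\sum_jL_j(v_j)$ is nonpositive on every $T_\Lambda$ and not identically zero on $E$. The latter property means that the $L_j$ are not all congruent modulo $V$. We show that \textbf{(FB)} or \textbf{(FR)} follows, contrary to our standing assumption.

\emph{Step 1: Lagrange multipliers.} Fix $\Lambda\in\sU_{\eps'}$. The allocation $(\mu_j)$ maximizes $\sum_jL_j(b(\Lambda\mu'_j))$ subject to $m(b(\mu'_j))=m(b(\mu_j))$ for all $j$. If $m\ne0$, the right-hand sides are positive, so they lie in the relative interior of the simplex of attainable values. The optimal value is a concave function of the right-hand sides, and so has a supergradient there. Thus there are forms $L^\Lambda_j=L_j+\lambda_j(\Lambda)m$ for which $(\mu_j)$ is an unconstrained maximizer. If $m=0$ this holds trivially. Maximizing pointwise and using continuity,
\begin{equation}
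\label{eq:argmax}
L^\Lambda_j(\Lambda z)\ge L^\Lambda_k(\Lambda z)\qquad\text{for all }z\in\supp\mu_j\text{ and all }j,k.
\end{equation}

\emph{Step 2: a flat piece of decision boundary.} Let $F$ be the union of the supports of those $\mu_j$ with $L_j-L_1\in V$, and let $F'$ be the union of the other supports. These closed sets cover $\Omega$, and each has positive volume in $\Omega$. By \eqref{eq:argmax} with $\Lambda=\mathrm{id}$, the set $F\cap F'$ lies in finitely many hyperplanes. So $\Omega\setminus F$ and $\Omega\setminus F'$ each contain a ball. Every segment joining these balls meets $F\cap F'$. Projecting along the line through their centers shows that $F\cap F'\cap\Omega$ has positive $(K-1)$-dimensional measure.

Hence there are $j,k$ such that $\ell=L^{\mathrm{id}}_j-L^{\mathrm{id}}_k$ is not in $V$, and $\supp\mu_j\cap\supp\mu_k\cap\Omega$ has positive measure in the hyperplane $H=\{\ell=0\}$. On this set \eqref{eq:argmax} is an equality for every $\Lambda$. By analyticity the equality extends to the convex set $H\cap\Omega$. Since $m\circ\Lambda=m$, there are numbers $\tau(\Lambda)$ with
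\begin{equation}
\label{eq:flat}
\ell(\Lambda z)=\tau(\Lambda)\,m(z)\qquad\text{for all }z\in H\cap\Omega,\ \Lambda\in\sU_{\eps'}.
\end{equation}

\emph{Step 3: the boundary stays fixed.} Suppose $\ell(\xi(z))=0$ on $H\cap\Omega$ for every $\xi\in\Xi$. By analyticity all fields are tangent to $H\cap\sC$. By uniqueness of solutions, no trajectory enters or leaves $H$. Since $H$ meets $\Omega$, the form $\ell$ takes both signs on $\sC$, and \textbf{(FB)} holds.

\emph{Step 4: the boundary moves.} Otherwise choose $\xi\in\Xi$ that is not everywhere tangent to $H\cap\Omega$, and let $\Lambda_t=(\Phi^\xi_t)^{-1}$. Differentiating \eqref{eq:flat} at $t=0$ shows that $m\ne0$, and that $\ell(\xi(z))/m(z)$ is a nonzero constant on $H\cap\Omega$. Put $f=\ell/m$. For small $t>0$, the set $\Lambda_t(H\cap\Omega)$ is relatively open in a level set of $f$. Because $\xi$ is transverse to $H\cap\Omega$, these sets sweep out an open subset of $\sC$.

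Let $\zeta\in\Xi$. Apply \eqref{eq:flat} to $(\Phi^\zeta_s)^{-1}\circ\Lambda_t$ and differentiate at $s=0$. This shows that $h=df(\zeta)$ is constant on $\Lambda_t(H\cap\Omega)$ for each small $t$. So $dh\wedge df=0$ on an open set, and by analyticity on all of $\sC$. The level sets of $f$ in $\sC$ are convex and $df$ never vanishes. Hence $h=G(f)$ for an analytic function $G$. Along the flow of $\zeta$, the value of $f$ therefore solves the scalar equation $\dot f=G(f)$, whose solutions are strictly increasing in the initial value. As $\zeta$ was arbitrary, \textbf{(FR)} holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{Sufficiency}: The achievable confusion matrices form a compact set, so \eqref{eq:risk}--\eqref{eq:det} attain their optima. A classifier solves \eqref{eq:risk} exactly when, almost everywhere, $g_1=1$ where $\ell(z_Q)>0$ and $g_1=0$ where $\ell(z_Q)<0$. Under \textbf{(FB)} this condition is unchanged by shifts.

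Under \textbf{(FR)}, the probability measure on $\sX$ with density proportional to $m(z_Q)$ is unchanged by shifts. With expectations under this measure, \eqref{eq:gnp} maximizes $\ev[g_1\cdot(\ell/m)(z_Q)]$ subject to $\ev g_1=\alpha$. By the Neyman-Pearson lemma, the solutions are exactly the rules of mean $\alpha$ that threshold $(\ell/m)(z_Q)$, with arbitrary behavior at the threshold. A strictly increasing transformation does not change this set.

Under \textbf{(LF)}, a shift multiplies the objective of \eqref{eq:det} by a positive constant that does not depend on $g$.

For nontriviality, take $Q$ supported on two points with opposite signs of $\ell$, on two points with different values of $\ell/m$, or on $p$ points with linearly independent values of $Az$, respectively.

\textbf{Necessity}: Suppose the three conditions fail and $\succeq$ is immune. We first note the following.
\begin{quote}
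$(*)$ For every $Q\in\sP$ there are an $\Omega$ and a full $\mu$ such that any blind classifier that is optimal for $\mu$ is optimal for $Q$.
\end{quote}
Indeed, choose $\Omega$ containing the support of the law of $\eta_Q(X)$. Replace each point $s$ of that support by a distribution on $\Omega$ with mean $s$, formed by mixing a small multiple of the uniform distribution on $\Omega$ with the uniform distribution on a suitable small ball. The result is a full $\mu$ of which the law of $\eta_Q(X)$ is a garbling. Every matrix achievable for $Q$ is achievable for $\mu$, and the blind matrices are the same. This proves $(*)$.

It remains to show that a blind classifier is optimal for every full $\mu$.

Given nonzero smooth measures $\beta_i$ on $\Omega$, called \emph{blocks}, a \emph{block rule} is a randomized assignment of outputs that depends only on $i$. It defines an allocation of $\sum_i\beta_i$. We claim:
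\begin{quote}
$(**)$ If some block rule is optimal for $(\beta_i)$, then for all $\nu_i\in\sN(\beta_i)$ and $\Lambda\in\sU_\eps$, exactly the same block rules are optimal for $(\Lambda\nu_i)$ as for $(\beta_i)$.
\end{quote}
Here optimality is among all allocations. To see this, perform the $r$ moves on all blocks simultaneously. By immunity, applying a shift or its inverse does not change which block rules are optimal. Garbling within blocks leaves the matrix of every block rule unchanged and can only shrink the achievable set. So an optimal block rule stays optimal, and a block rule that was strictly worse stays strictly worse. This proves $(**)$.

Let $(\mu_1,\dots,\mu_n)$ be the nonzero parts of an optimal allocation of $\mu$. By $(**)$, Lemma~\ref{lem:indiff} applies. Thus $u+s\Delta\sim u$ for small $s>0$, with $\Delta$ as in \eqref{eq:Delta}.

Now split $\mu$ into the $n^2$ blocks $\beta_{jk}=\theta_j\mu_k$. Let $g^s$ be the block rule that outputs $j$ with probability $s$ and $k$ with probability $1-s$. Then $g^0$ is the given optimal allocation and $g^1$ is blind. For small $v\in E$, the vector $u_k+\theta_kv_j/\theta_j$ lies in $U(\mu_k)$. So there are $\nu_{jk}\in\sN(\beta_{jk})$ with
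\[
b(\nu_{jk})=\theta_ju_k+\theta_kv_j.
\]
Summing over $j$ gives $u_k$, and summing over $k$ gives $u_j+\Delta_j+v_j$. On these blocks, therefore, $g^s$ has matrix $u+s(\Delta+v)$. By $(**)$, for every $s\in[0,1]$ and every small $v\in E$,
\begin{equation}
\label{eq:status}
g^s\text{ is optimal for }(\beta_{jk})\quad\Longleftrightarrow\quad u+s(\Delta+v)\sim u.
\end{equation}
Let $s>0$ and let $s'$ be close to $s$. The right side of \eqref{eq:status} is the same for the pair $(s',0)$ as for the pair $(s,v)$ with $v=(s'/s-1)\Delta$. So $g^{s'}$ is optimal if and only if $g^s$ is. Optimality of $g^s$ is thus locally constant on $(0,1]$. It holds for small $s$, and hence for $s=1$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}

Differentiating at $t=0$ gives the following facts for each $\xi\in\Xi$. If $\ell\in V$, then $\ell\circ\xi\in V$. Under \textbf{(FB)}, $\ell\circ\xi$ vanishes on $\{\ell=0\}\cap\sC$. Under \textbf{(FR)}, $m\in V$; and if $m=\one$ and $\one\circ\xi=0$, then $\ell\circ\xi$ is constant on each slice $\{\one=1,\ \ell=s\}\cap\sC$. A linear form that is constant on a nonempty slice lies in $\spn(\one,\ell)$.

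(a) Let $D=\mathrm{diag}(\gamma)$. The odds drift has
\[
\ell(\xi(z))=\ell(Dz)-\ell(z)\,\one(Dz)/\one(z).
\]
If this is linear, then the polynomial $\one$ divides $\ell\cdot(\one\circ D)$, so $\ell$ is a multiple of $\one$. Thus $V\subset\spn(\one)$ and \textbf{(LF)} fails. Under \textbf{(FB)}, $\ell\circ D$ would be a multiple of $\ell$. Then $\ell$ would be a multiple of a coordinate, which has only one sign on $\sC$.

Under \textbf{(FR)} we may take $m=\one$, and $\ell\circ D-s\,\one\circ D\in\spn(\one,\ell)$ for an interval of values of $s$. This two-dimensional space is then closed under composition with $D$. So it contains $\one$, $\one\circ D$ and $\one\circ D^2$, which are independent by the Vandermonde determinant. This is a contradiction.

(b) We have $\ell(\xi_{kl}(z))=(\ell_l-\ell_k)z_k$. If $\ell$ is not a multiple of $\one$, these forms span all linear forms. If such an $\ell$ were in $V$, every shift would be linear. So $V\subset\spn(\one)$ and \textbf{(LF)} fails. Under \textbf{(FB)} or \textbf{(FR)}, $\ell$ is not a multiple of $\one$, yet all the forms $\ell\circ\xi_{kl}$ lie in $\spn(\one,\ell)$. This is impossible for $K\ge3$. \qed

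\subsection{Proof of Theorem \ref{thm:learn}}

For a fixed marginal the classifiers form a weak-$*$ compact set, on which confusion matrices depend continuously. Also $\one\in V$, since the shifts are posterior drifts.

\textbf{Sufficiency}: We first find a nontrivial, decisive and immune performance measure.

Under \textbf{(LF)}, use \eqref{eq:det}, with the rows of $A$ a basis of $V$. Then $A\sum_jc_j\ne0$. Suppose the posterior has a density. If a classifier randomizes between outputs $j$ and $k$ on a set of positive probability, we can replace $(c_j,c_k)$ by $(c_j+e,c_k-e)$ for every small $e\in\R^K$. Perturbing the uniform blind classifier in this way shows that the optimal value is positive. At a matrix with nonzero determinant, the determinant is a nonconstant affine function of $e$, so its absolute value is not maximal. Hence the measure is decisive.

Under \textbf{(FB)}, use \eqref{eq:risk}. If \textbf{(FR)} holds and \textbf{(LF)} fails, we may take $m=\one$. Use $\ell(c_1)-M|\one(c_1)-\alpha|$ with $M>\max_k|\ell_k|$, which has the same maximizers as \eqref{eq:gnp}. Both measures are decisive because level sets of $\ell$ are null in the simplex.

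Now let $\Psi$ be any immune performance measure. Nearest-neighbor regression gives an estimate of $\eta_P$ that is consistent in $L^1(P_X)$ for every $P$ (Stone, 1977). It is bounded and $Q_X\ll P_X$, so it is also consistent in $L^1(Q_X)$. Round it to a grid in the simplex whose mesh tends to zero and whose size is of smaller order than the unlabeled sample size. Call the result $\tilde\eta$. Among classifiers that are functions of $\tilde\eta$, maximize $\Psi$ at the matrix whose rows are the averages of $g_j\tilde\eta$ over the unlabeled sample.

These matrices converge in probability to the true matrices under $\Phi Q$, uniformly over such classifiers. Moreover, replacing any classifier by its conditional expectation given $\tilde\eta$ changes its matrix under $\Phi Q$ by at most $2\ev_{Q_X}\|\tilde\eta-\eta_P\|_1$. So the learner is asymptotically optimal for $\Phi Q$. Every weak-$*$ limit of a maximizing sequence for $\Phi Q$ is optimal for $\Phi Q$, and by immunity for $Q$. By compactness, the learner is asymptotically optimal for $Q$.

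\textbf{Necessity}: Suppose the three conditions fail, so that $m=\one$, and let $\Psi$ be nontrivial, decisive and learnable. By $(*)$ there is a full $\mu$, with $\one(b(\mu))=1$, for which no blind classifier is optimal. By uniform continuity of $\Psi$, fix $\delta$ so small that the same is true of every $\nu\ge(1-\delta)\mu$ with $\one(b(\nu))=1$.

\emph{Step 1: common optimizers.} Let $\nu$ be smooth and supported in $B$, and take it as the source. For every $\Lambda\in\sU_{\eps_0}$, the distribution with density vector proportional to $\Lambda(x)$ with respect to $\nu$ is a possible target. All these targets have the same marginal as the source, so they produce the same data. For any finitely many of them, the learner therefore supplies a single classifier that is as nearly optimal as we please for all. By compactness, $\nu$ has an allocation whose image under every $\Lambda\in\sU_{\eps_0}$ is optimal. Call it a \emph{common optimizer}.

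\emph{Step 2: its parts are convex.} Let $\mu_1,\dots,\mu_n$ be the nonzero parts of a common optimizer of $\mu$. By decisiveness they are mutually singular. Let $\Gamma_j$ be the interior of the convex cone generated by $\{b(\beta):0\le\beta\le\mu_j\}$. The closure of this cone contains $\supp\mu_j$ and its boundary is null, so $\mu_j$ is concentrated on $\Gamma_j$.

If $\Gamma_j$ met $\Gamma_k$ for some $j\ne k$, there would be nonzero $\beta\le\mu_j$ and $\beta'\le\mu_k$ with $b(\beta)=b(\beta')$. Exchanging $\beta/2$ and $\beta'/2$ would give a randomized optimal classifier. So the $\Gamma_j$ are disjoint. Thus $\mu_j=\mu$ on the open convex set $\Gamma_j\cap\Omega$, which contains the mean of $\mu_j$. Choose $\eps$ so that, for every $j$, this set contains the closed ball of radius $3\eps$ about that mean. Then each move of Section~\ref{app:move} keeps the $j$th block mutually absolutely continuous with $\mu_j$.

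\emph{Step 3: optimality survives the moves.} For a map $\sigma$ from outputs to outputs, let $\sigma C$ be the matrix obtained from $C$ by applying $\sigma$ to the output. Let $\Psi^*(C)=\max_\sigma\Psi(\sigma C)$. Then $\Psi^*$ and $\Psi$ have the same optimal values. We claim that after each move, the current blocks $(\nu_j)$ are such that $(\Lambda\nu_j)$ is $\Psi^*$-optimal for all $\Lambda\in\sU_\eps$. This is true initially.

Suppose move $i$ takes $(\nu_j)$ to $(\nu'_j)$. The measures $\Lambda_i\sum_j\nu_j$ and $\Lambda_i\sum_j\nu'_j$ have the same optimal value, because a block rule is optimal for the first and garbling preserves its matrix. Take a common optimizer of $\sum_j\nu'_j$, and let $h$ be the corresponding classifier on $\Lambda_i\sum_j\nu'_j$. The classifier it induces on $\Lambda_i\sum_j\nu_j$ is optimal, and hence deterministic.

At almost every point $z$ of block $j$, this induced classifier is a convex combination, with both weights positive, of $h(z)$ and an average of $h$ over the garbled portion of block $j$. By Lemma~\ref{lem:garble}(a), the average has a strictly positive density on that portion. The result can be a vertex of the simplex only if $h$ is almost everywhere a single output $\sigma(j)$ on all of block $j$. So the common optimizer is obtained by applying $\sigma$ to $(\nu'_j)$. This proves the claim.

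\emph{Step 4: contradiction.} Lemma~\ref{lem:indiff} now applies to $\Psi^*$, and gives $\Psi^*(u+s\Delta)=\Psi^*(u)$ for some $s\in(0,1)$. Choose $\nu_j\in\sN(\mu_j)$ with $b(\nu_j)=u_j$, and let $\nu=\sum_j\nu_j$. The allocation with parts $(1-s)\nu_j+s\theta_j\nu$ has matrix $u+s\Delta$. So it becomes $\Psi$-optimal after some map $\sigma$ is applied. Each of its $n$ outputs has positive probability everywhere, so decisiveness forces $\sigma$ to be constant on them. A blind classifier is therefore optimal for $\nu$, contrary to the choice of $\delta$. \qed

\subsection{Proof of Theorem \ref{thm:cdr}}

We identify a regular distribution with its quantile function $q$, and write $S(u)=\int_0^uq$. The \emph{cutoff} $u\in[0,1]$ is the threshold rule that outputs $0$ on a fraction $u$ of the population. Its confusion matrix is determined by $(u,S(u),S(1))$, the middle entry being the probability of a false negative. Mixing it with a blind rule achieves $(u,y,S(1))$ for every $y$ between $S(u)$ and $uS(1)$. If $y>S(u)$, the mixture is not a threshold rule.

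An \emph{adjustment} of $q$ on a compact interval $I$ is a regular function that equals $q$ outside $I$ and whose law on $I$ is a garbling of that of $q$. It preserves $\int_Iq$, and it preserves the optimality of any cutoff outside $I$.

\begin{lemma}
\label{lem:adjust}
Given a regular $q$ and a nondegenerate $I$, there is a nonempty open interval $Y$ with the following property. For every regular $q'$ sufficiently close to $q$ in the uniform norm, and every $y\in Y$, some adjustment $q''$ of $q'$ on $I$ has $\int_I\phi(q'')=y$.
\end{lemma}
\begin{proof}
Let $\beta,\beta'$ be the laws of $q,q'$ on $I$, with means $a,a'$. Since $\phi$ is not affine near $a$, Lemma~\ref{lem:garble} in one dimension gives smooth garblings $\rho_0,\rho_1$ of $\beta$, supported arbitrarily near $a$, with different integrals of $\phi$. Let $\rho'_\lambda$ be $(1-\lambda)\rho_0+\lambda\rho_1$ translated by $a'-a$. If $q'$ is close to $q$, the coupling in that lemma shows that $\rho'_\lambda$ is a garbling of $\beta'$. The measure $(\beta'+\rho'_\lambda)/2$ is atomless with support $q'(I)$, so it defines an adjustment. Its integral of $\phi$ is affine in $\lambda\in[0,1]$, and the two endpoint values have distinct limits as $q'\to q$.
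\end{proof}

\emph{Step 1: the optimal cutoff is unique and continuous.} Let $q_n\to q$ uniformly, where all these functions are regular and agree on a fixed neighborhood of $\{0,1\}$. Let $u_n$ be optimal for $q_n$, with $u_n\to u$, and let $v$ be optimal for $q$. We claim that $u=v$ or $\{u,v\}=\{0,1\}$.

Suppose not. The points $u,v$ cut $[0,1]$ into two or three nondegenerate pieces. Choose an interval $I$ in the interior of each. Adjust $q$ on each $I$ to the midpoint of the interval $Y$ of Lemma~\ref{lem:adjust}, obtaining $q''$. For large $n$, let $q''_n$ be an adjustment of $q_n$ on the same intervals. By the invariance assumption, $v$ is optimal for $\phi(q'')$ and $u_n$ is optimal for $\phi(q''_n)$.

Let $S$ and $S_n$ be the integrals of $\phi(q'')$ and $\phi(q_n'')$, and cut $[0,1]$ at $u_n$ and $v$. By Lemma~\ref{lem:adjust}, the increment of $S_n-S$ over each piece containing an $I$ can be prescribed within a fixed neighborhood of zero. If $u\in\{0,1\}$, the increment over the remaining piece, between $u$ and $u_n$, is zero. So for a small $\tau>0$ and large $n$ we can arrange
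\[
S_n(1)=S(1),\qquad S_n(u_n)=S(u_n)+\tau\one_{\{0<u<1\}},\qquad S(v)=S_n(v)+\tau\one_{\{0<v<1\}}.
\]
Because $S$ is strictly convex, $S_n(u_n)\le u_nS(1)$ for small $\tau$, and $S(v)\le vS_n(1)$. Each of the two optimal matrices is therefore achievable in the other problem by a mixture. They are thus equivalent, and both mixtures are optimal. At least one is not a threshold rule, which contradicts \textbf{(T)}.

Identify $0$ and $1$, so that cutoffs lie on a circle. We have shown that the optimal cutoffs of $q$ form a single point $u(q)$ of the circle, and that $u(q)$ is continuous along sequences as above.

\emph{Step 2: the cutoff does not depend on the rest of the distribution.} Fix $q$ and let $u=u(q)$. Let $\sQ$ be the convex set of regular functions that agree with $q$ in some neighborhood of $\{0,u,1\}$.

Suppose $q_0,q_1\in\sQ$ have equal integrals over $[0,u]$ and over $[u,1]$, and that $u(q_0)=u$. Along the segment from $q_0$ to $q_1$, the cutoffs in a fixed neighborhood of $u$ on the circle have constant matrices. Those different from $u$ are suboptimal for $q_0$, and so are suboptimal along the whole segment. By Step 1 the optimal cutoff cannot leave $u$, so $u(q_1)=u$. Applying this argument to $\phi(q_0)$ and $\phi(q_1)$ gives the same conclusion when it is these functions that have equal integrals.

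By Lemma~\ref{lem:adjust}, any $q_0\in\sQ$ and any sufficiently close $q_1\in\sQ$ have adjustments in $\sQ$ with equal integrals of $\phi$ over $[0,u]$ and over $[u,1]$. Adjustments preserve the ordinary integrals. By the previous paragraph, the property $u(\cdot)=u$ is therefore locally constant on $\sQ$, and so holds throughout $\sQ$. By Step 1 it extends to every regular $q'$ that agrees with $q$ near $0$ and $1$ and has $q'(u)=q(u)$.

\emph{Step 3: narrower distributions.} Let $\tilde q$ be regular with $q(0)<\tilde q(0)$ and $\tilde q(1)<q(1)$. If $0<u<1$, suppose also that $\tilde q(u)=q(u)$. We claim that $u(\tilde q)=u$.

Modify $\tilde q$ on two short intervals at the ends of $[0,1]$ to get a regular $\bar q$ that agrees with $q$ near $0$ and $1$. Do this so that on each of the two intervals, $\bar q-\tilde q$ is first negative, then positive, and has integral zero. This is possible because the neighborhoods on which $\bar q=q$ can be arbitrarily short. By Step 2, $u(\bar q)=u$. The integrals of the two functions satisfy $\bar S\le\tilde S$, with equality at $0$, $u$ and $1$. Thus the matrix of every cutoff for $\tilde q$ is achievable for $\bar q$, and the matrices at $u$ agree. By \textbf{(T)}, $u(\tilde q)=u$.

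\emph{Step 4: conclusion.} Call a regular function \emph{inner} if its range lies in $(0,1)$. Let $u$ be the optimal cutoff of the identity function. We show that all inner functions have cutoff $u$. If $u\in\{0,1\}$, this is Step 3.

Let $0<u<1$. By Step 3 and invariance, every inner function passing through a point $(u,\phi^k(u))$, $k\in\mathbb{Z}$, has cutoff $u$. Since $\phi$ has no interior fixed point, the values $\phi^k(u)$ accumulate at both $0$ and $1$. Let $q$ be regular with range $[0,1]$, and let $v=u(q)$. If $v\in\{0,1\}$, Step 3 would give all inner functions that cutoff, which is false. If $v$ is interior and $v\ne u$, then for a suitable $k$ some inner function passes through both $(u,\phi^k(u))$ and $(v,q(v))$. It would have two optimal cutoffs, contradicting Step 1. So $v=u$ for every such $q$, and Step 3 shows that all inner functions have cutoff $u$.

Finally, by Step 3 every regular function shares its cutoff with some inner function. So $u(q)=u$ for all regular $q$. This is alternative (i) if $u\in\{0,1\}$, and alternative (ii) with $\alpha=1-u$ otherwise. \qed

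\end{document}
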